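\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\kl}{\mathrm{kl}}

\title{The Markup-Regret Trade-Off in Dynamic Pricing and Monotone Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller facing an unknown demand curve posts $T$ prices. She may lower the price at will, but may raise it at most $B$ times. We determine the minimax regret for every $B$. It is $\Theta\big(T^{2/(3-3^{-B})}\big)$ for arbitrary demand and $\Theta\big(T^{2/(3-3^{-B-1})}\big)$ for unimodal revenue curves, with constants independent of $B$ and $T$. Unimodality is therefore worth exactly one price increase, and $\log_3\log T\pm O(1)$ increases are necessary and sufficient for the unconstrained rate $T^{2/3}$. For concave revenue curves, and for regular value distributions, the minimax regret is $T^{1/(2-(2/3)^{B+1})}$ up to one factor of $\log T$. The same rates hold for continuum-armed bandits with Lipschitz, unimodal Lipschitz and concave Lipschitz rewards, respectively.
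\end{abstract}

\tableofcontents

\section{Introduction}

In the dynamic pricing problem, a seller meets $T$ buyers whose values are drawn independently from an unknown distribution on $[0,1]$. In round $t$ she posts a price $x_t$ and learns only whether the buyer accepts it. A price $x$ is accepted with probability $D(x)$, called the demand, and has expected revenue $f(x)=xD(x)$. The seller wants to minimize the \emph{regret} $R(T)=\E\big[\sum_{t=1}^T(\max f-f(x_t))\big]$. This is a bandit problem with arm set $[0,1]$, and its minimax regret is $\tilde\Theta(T^{2/3})$~\cite{KL03}. The rate improves to $\tilde\Theta(\sqrt T)$ if $f$ is concave~\cite{AFHKR13} or the value distribution is regular~\cite{SW24}.

The algorithms behind these bounds move the price up and down many times. A price increase, or \emph{markup}, is often much harder to carry out than a discount. This has led to the study of bandits with monotone arm sequences, which also model dose escalation. Chen~\cite{Che21} and Jia, Li and Ravi~\cite{JLR21} showed that with no markups the minimax regret is linear for Lipschitz $f$, and is $\tilde\Theta(T^{3/4})$ if $f$ is also unimodal.

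Much less is known between zero markups and unlimited markups. The work~\cite{JLR21} charges a penalty for each markup and finds the optimal total cost up to logarithmic factors. At that precision one markup costs the same as $\log T$ markups, so the result does not say what a given number of them can achieve. One can also take a batched algorithm~\cite{FHW22} and post each batch in decreasing order. This gives upper bounds, but lower bounds for batches do not carry over, since our seller sees every outcome at once and can respond with any number of discounts. To our knowledge, the exponent of $T$ was unknown for every fixed budget $B\ge1$. For a unimodal curve and one markup, for instance, it was only known to lie between $2/3$ and $3/4$.

We determine the trade-off for all $B$. In the example above, the answer is $\Theta(T^{9/13})$.

\subsection{Main results}

We consider three nested classes $\cG\supset\cU\supset\cH$ of reward functions, defined in Section~\ref{sec:model}. The \emph{general} class $\cG$ contains all revenue curves and all $1$-Lipschitz functions. The class $\cU$ consists of the \emph{unimodal} members of $\cG$. The \emph{half-concave} class $\cH$ contains the concave members of $\cG$ and the revenue curves of regular distributions. Define
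\[
 \alpha(P)=\frac{2}{3-3^{-P}},\qquad \beta(P)=\frac{1}{2-(2/3)^{P}}.
\]
The upper bounds hold for arbitrary reward distributions on $[0,1]$.

\begin{theorem}\label{thm:ub}
There is a universal constant $C$ such that, for all $B\ge0$ and $T\ge3$, there are algorithms that make at most $B$ markups and have regret at most
\[
 C\,T^{\alpha(B)}\ \text{ on }\cG,\qquad C\,T^{\alpha(B+1)}\ \text{ on }\cU,\qquad C\,T^{\beta(B+1)}\log T\ \text{ on }\cH .
\]
\end{theorem}

The lower bounds use only pricing instances. They apply even if the budget may be exceeded with constant probability.

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ such that the following holds for all $B\ge0$ and $T\ge1$. Suppose that on every instance an algorithm makes at most $B$ markups with probability at least $3/4$. Then its worst-case regret is at least
\[
 c\,T^{\alpha(B)}\ \text{ on }\cG,\qquad c\,T^{\alpha(B+1)}\ \text{ on }\cU,\qquad c\,T^{\beta(B+1)}\ \text{ on }\cH .
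\]
For each bound, the assumption is needed only on pricing instances in that class with $1$-Lipschitz revenue curves (for $\cH$, $2$-Lipschitz). The instances for $\cH$ have concave revenue curves and monotone hazard rates.
\end{theorem}

The bounds for $\cG$ and $\cU$ match up to universal constants. For $\cH$ a factor of $\log T$ remains, and we do not know whether it can be removed. Table~\ref{tab:comp} compares the results with earlier ones.

\begin{table}[ht]
\centering
\caption{Earlier bounds and the bounds of this work}\label{tab:comp}
\begin{tabular}{llll}
\toprule
 & Rewards & Markups & Regret\\
\midrule
\cite{Che21,JLR21} & Lipschitz & $0$ & $\Theta(T)$\\
\cite{Che21,JLR21} & unimodal, Lipschitz & $0$ & $\tilde\Theta(T^{3/4})$\\
\cite{FHW22}, sorted batches & Lipschitz & $O(\log\log T)$ & $\tilde O(T^{2/3})$\\
\midrule
this work & $\cG$ & $B=0,1,2,\dots$ & $\Theta(T^{\alpha(B)})$:\ \ $T,\ T^{3/4},\ T^{9/13},\dots$\\
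 & $\cU$ & $B=0,1,2,\dots$ & $\Theta(T^{\alpha(B+1)})$:\ \ $T^{3/4},\ T^{9/13},\ T^{27/40},\dots$\\
 & $\cH$ & $B=0,1,2,\dots$ & $\tilde\Theta(T^{\beta(B+1)})$:\ \ $T^{3/4},\ T^{9/14},\ T^{27/46},\dots$\\
\bottomrule
\end{tabular}
\end{table}

Since $\alpha(P)-2/3=\Theta(3^{-P})$, regret $O(T^{2/3})$ is attainable on $\cG$ or $\cU$ if and only if $B\ge\log_3\log T-O(1)$. On $\cH$, regret $\tilde O(\sqrt T)$ takes $(1+o(1))\log_{3/2}\log T$ markups. The theorems also give the exact order in the penalty model of~\cite{JLR21}.

\begin{corollary}\label{cor:penalty}
If each markup costs $\kappa>0$, the minimax value on $\cU$ of regret plus expected penalty is $\Theta\big(\min_{B\ge0}\{\kappa B+T^{\alpha(B+1)}\}\big)$. In particular, it is $\Theta(T^{2/3}\log\log T)$ for $\kappa=T^{2/3}$.
\end{corollary}

\subsection{Overview of our algorithms and techniques}

The markups cut the game into at most $B+1$ \emph{passes}, and the price only falls within a pass. Suppose the optimal revenue is known to accuracy $g$. A pass can improve the accuracy to $\eps$ by trying $1/\eps$ prices about $1/\eps^2$ times each, abandoning a price early if it is clearly bad. This costs regret about $g/\eps^3$. For half-concave $f$, about $g/\eps$ prices suffice if they are spaced geometrically towards the point where the previous pass stopped, and the cost is about $g^2/\eps^3$. Balancing the passes yields the exponents $\alpha$ and $\beta$. For general $f$ the last markup is spent on returning to the best price found. For unimodal $f$ the last pass can stop just beyond the peak, which saves that markup.

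Most of the work goes into losing no logarithmic factor on $\cG$ and $\cU$. Confidence intervals that hold simultaneously at all prices are too expensive. We therefore pass only a bound on the \emph{expected} error from one pass to the next, and give the passes geometrically increasing regret budgets. Both devices were used by He, Ye and Zhang~\cite{HYZ24} for streaming bandits. Two further obstacles come from the fact that an earlier price cannot be sampled again.
\begin{itemize}
\item The previous pass may have overestimated the optimal revenue, in which case every price looks bad. We compare prices with a ladder of thresholds whose spacing widens gradually below the estimate. An overestimate then costs only a proportionate loss of accuracy.
\item Stopping before the peak is so costly that it seems to require high confidence. Our last pass never decides to stop. When it suspects a decline, it starts a copy of itself with half the step and twice the precision, and that copy may do the same. Before the peak, depth $k$ costs a factor $8^k$ and is reached with probability at most $16^{-k}$. If the revenue keeps falling after the peak, all depths become active after an expected loss of $O(\eps)$, and the price can move no further.
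\end{itemize}

\paragraph{Comparison with lower bounds for batches and streams}
Lower bounds for batched bandits~\cite{PRCS16,GHRZ19,FHW22} rely on feedback being withheld. Those for streaming bandits~\cite{AKP22,HYZ24} rely on a memory limit that forces arms to be discarded. Neither restriction is present here. We use the order of the prices: two instances that differ only below some price look the same to a pass until it has gone by that price. We walk down a tree of instances, one level per pass, and change the reference instance at each step. As in~\cite{HYZ24}, the failure probabilities of the steps form a geometric series, so no factor depending on $B$ is lost.

\subsection{Related work}

Markdown pricing with parametric demand is studied in~\cite{JLR23}, and monotone decisions for smooth, strongly convex costs in~\cite{SGK22}. Other restrictions on the sequence of actions include switching budgets~\cite{SX19} and price protection~\cite{FZJ22}.

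Schedules with $\log\log T$ stages are familiar from switching costs and batching~\cite{CDS13,PRCS16,GHRZ19}. The exponent $\alpha(B)$ is that of one-dimensional Lipschitz bandits with $B+1$ batches~\cite{FHW22}. The ratio $2/3$ also appears in the schedule of that paper for zooming dimension zero, a condition that does not hold uniformly over concave functions. Nested families of hard convex functions were used for batched optimization in~\cite{DRY18}. Bumps on an equal-revenue curve go back to~\cite{KL03}.

Selecting an $\eps$-best arm among $n$ with $O(n/\eps^2)$ samples in one pass was studied in~\cite{AW20,FOP20,JHTX21}. The subroutine of Section~\ref{sec:climber} uses their idea of testing a challenger more strictly the longer the incumbent has survived. We give a variant with the moment bounds that we need. The alarm statistic of Section~\ref{sec:U} is Page's cumulative sum~\cite{Pag54}.

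\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:H} treats half-concave rewards, where the algorithm is simplest. Sections~\ref{sec:G} and~\ref{sec:U} prove the other two parts of Theorem~\ref{thm:ub}. Section~\ref{sec:informal} explains the lower bounds informally, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb} and Corollary~\ref{cor:penalty}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $a^+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

\subsection{Bandits with a markup budget}\label{sec:model}

Each $x\in[0,1]$, which we call a price, has an unknown reward distribution on $[0,1]$ with mean $f(x)$. The horizon $T$ is known. In round $t$ a possibly randomized algorithm posts $x_t$ and receives a fresh sample $y_t$ from the distribution of $x_t$. We assume that $f$ attains its maximum $f^*$, and call $\Delta(x)=f^*-f(x)$ the \emph{gap} of $x$. A \emph{markup} is a round $t\ge2$ with $x_t>x_{t-1}$. Pass $1$ begins in round $1$, and each markup begins a new pass.

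\paragraph{The three classes}
The class $\cG$ consists of the functions with
\begin{equation}\label{eq:lip}
 f(x')\ge f(x)-(x-x')\qquad\text{for all }x'\le x .
\end{equation}
A function $f\in\cG$ is in $\cU$ if, for some $x^*$, it is nondecreasing on $[0,x^*]$ and nonincreasing on $[x^*,1]$. It is in $\cH$ if it is moreover concave on $[0,x^*]$. Half-concavity was introduced by Singla and Wang~\cite{SW24}, who showed that regular distributions satisfy it.

In a \emph{pricing instance}, $y_t$ equals $x_t$ with probability $D(x_t)$ and $0$ otherwise, where $D(x)=\Pr[V\ge x]$ for a random value $V\in[0,1]$. Then~\eqref{eq:lip} holds because $x'D(x')\ge x'D(x)$. Halving all rewards turns the hard instances for $\cH$ in Theorem~\ref{thm:lb} into bandit instances with concave $1$-Lipschitz means.

\paragraph{Conventions}
Posting a negative price means posting $0$, and we set $f(x)=f(0)$ for $x<0$. This preserves~\eqref{eq:lip} and unimodality. Every algorithm is cut off after $T$ rounds. Gaps are nonnegative, so we may bound the regret of a subroutine as if it ran to completion.

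\subsection{Standard inequalities}

The following facts can be found in~\cite{LS20}. If $y\in[0,1]$ has mean $\mu$, then $\E e^{\lambda(y-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$. Hence an average of $s$ independent variables in $[0,1]$ exceeds its mean by $d\ge0$ with probability at most $e^{-2sd^2}$, and the same holds for the lower tail (Hoeffding). A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$ (Ville). The divergence between Bernoulli laws satisfies $\kl(a,b)\le(a-b)^2/(b(1-b))$. The total variation distance between two laws is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker).

\section{Upper Bound Analysis for the Half-Concave Case}\label{sec:H}

\subsection{The algorithm}

Between passes the algorithm keeps a price $a$ and a number $b$. We call $(a,b)$ \emph{$g$-good} if
\[
 a\le x^*,\qquad \Delta(a)\le g,\qquad f^*-g\le b\le f^* .
\]
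After $k$ consecutive samples at one grid point, let $L$ and $U$ be their mean minus and plus $r_k=\sqrt{2\log T/k}$.

The procedure $\textsc{Descend}(a,b,g,\eps)$, for $\eps<\min\{g,1\}$, makes one pass. It sets $\eta=\eps/g$ and $n=\lceil\eta^{-1}\log(1/\eps)\rceil$, and uses the grid
\[
 z_j=a+(1-a)(1-\eta)^j\quad(0\le j\le n),\qquad z_{n+1}=a .
\]
Starting with $b'=-\infty$, it does the following for $j=0,1,\dots$.
\begin{enumerate}
\item Post $z_j$ until $r_k\le\eps$ or $U<b-6\eps$.
\item Set $b'\gets\max\{b',L\}$. If $U<b'$ or $j=n+1$, return $(z_j,b')$.
\end{enumerate}

Let $P=B+1$, $\rho=(T/\log^2T)^{\beta(P)}\ge1$, and
\[
 g_p=2^{P-p}\rho^{-1+(2/3)^p}\qquad(0\le p\le P).
\]
This sequence is decreasing and $g_0\ge1$. The algorithm starts with $(a,b)=(0,0)$. For each $p=1,\dots,P$ with $g_p<1$, it replaces $(a,b)$ by $\textsc{Descend}(a,b,g_{p-1},g_p/6)$. It then posts $a$ until the game ends. It makes at most $B$ markups.

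\subsection{The analysis}

With probability at least $1-2T^{-2}$, every interval $[L,U]$ computed in the first $T$ rounds contains the mean it estimates. The complementary event contributes $O(1)$ to the regret, so we assume this event.

\begin{lemma}\label{lem:descend}
Let $f\in\cH$ and $\eps\ge1/(6T)$. If $(a,b)$ is $g$-good, then $\textsc{Descend}(a,b,g,\eps)$ returns a $6\eps$-good pair and has regret $O(g^2\eps^{-3}\log^2T)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:step}
 f(z_{j+1})\ge f(\min\{z_j,x^*\})-\eps\qquad\text{whenever }z_{j+1}\le x^* .
\end{equation}
For $j=n$ this follows from~\eqref{eq:lip} and $z_n-a\le\eps$. For $j<n$, put $z=\min\{z_j,x^*\}$. Then $z_{j+1}=\vartheta a+(1-\vartheta)z$ for some $\vartheta\in[0,\eta]$, and concavity gives $f(z_{j+1})\ge f(z)-\eta\Delta(a)\ge f(z)-\eps$.

If $z_j>x^*$, no earlier grid point has a larger mean, so the pass does not end at $z_j$. It therefore reaches the first grid point that is at most $x^*$. By~\eqref{eq:step}, this point has gap at most $\eps$. A point with gap at most $6\eps$ always has $U\ge b-6\eps$, so it is sampled until $r_k\le\eps$. Thus $f^*-3\eps\le b'\le f^*$ from then on.

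If the pass continues from a later point with gap at most $6\eps$, then $U\ge b'$ there, so that gap is in fact at most $5\eps$. By~\eqref{eq:step}, the next point has gap at most $6\eps$. By induction the returned pair is $6\eps$-good.

A grid point with gap at most $14g$ costs $O(g\eps^{-2}\log T)$. A point with gap $\Delta>14g$ is abandoned once $r_k\le\Delta/4$, because then $U\le f^*-\Delta/2<b-6\eps$. It costs $O(\Delta^{-1}\log T)$, which is no larger. There are $O(g\eps^{-1}\log T)$ grid points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub} for $\cH$]
The pair $(0,0)$ is $g$-good for every $g\ge1$. By Lemma~\ref{lem:descend}, the pair held after step $p$ is $g_p$-good. Since $g_{p-1}^2/g_p^3=4\cdot2^{p-P}\rho$,
\[
 R(T)\lesssim\rho\log^2T+Tg_P=2\rho\log^2T\le2\,T^{\beta(P)}\log T,
\]
where the last step uses $\beta(P)\ge1/2$.
\end{proof}

\section{Upper Bound Analysis for the General Case}\label{sec:G}

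\subsection{A subroutine for tracking the maximum}\label{sec:climber}

\paragraph{Trials and tests}
Let $s(h)=\lceil h^{-2}\rceil$. A \emph{trial} of a price $x$ against a threshold $m$ with accuracy $h$ posts $x$ at most $s(h)$ times. It \emph{fails} as soon as the sum of $m-y$ over its rewards $y$ exceeds $h\,s(h)$. If this never happens, it \emph{succeeds}.

A \emph{test} has one more parameter, an integer $j\ge1$. Put $\ell=\lfloor\log_2j\rfloor+1$. The test repeats the trial and keeps a score, which starts at $1$, rises by one after a success and falls by one after a failure. It \emph{rejects} $x$ when the score reaches $0$ and \emph{accepts} $x$ when the score reaches $\ell+1$.

\begin{lemma}\label{lem:test}
\begin{enumerate}[label=(\alph*)]
\item If $f(x)\ge m+dh$ with $d\ge0$, a test rejects with probability at most $2e^{-8d}$.
\item Let $d\ge2$. In any sequence of tests with the same $m$ and $h$ and distinct values of $j$, the probability that some price with $f(x)\le m-dh$ is accepted is at most $2e^{-2(d-1)^2}$.
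\item The expected number of trials in a test is at most $5+20j\Pr[\text{the test accepts}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the success probability of a trial. The score is a random walk that steps up with probability $\pi$.

(a) We have $\E e^{8dh(m-y)}\le1$. Ville's inequality gives $1-\pi\le e^{-8dh^2s(h)}\le e^{-8d}$. The walk reaches $0$ with probability at most $\min\{1,(1-\pi)/\pi\}\le2(1-\pi)$.

(b) A successful trial has average reward at least $m-h$. For a price as in the statement, this gives $\pi\le q:=e^{-2(d-1)^2}<1/6$. The walk then reaches $\ell+1$ with probability at most $(q/(1-q))^\ell$. Each $\ell$ corresponds to $2^{\ell-1}$ values of $j$, and
\[
 \sum_{\ell\ge1}2^{\ell-1}\Big(\frac q{1-q}\Big)^\ell=\frac{q}{1-3q}\le2q .
\]

(c) If $\pi\le2/5$, the drift is at most $-1/5$, so the expected duration is at most $5$. If $\pi>2/5$, then at score $z\ge1$ the quantity $2^z$ grows in expectation by $2^z(3\pi-1)/2\ge1/5$. By optional stopping, the expected duration is at most $5\cdot2^{\ell+1}\Pr[\text{accept}]$. Finally, $2^{\ell+1}\le4j$.
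\end{proof}

\paragraph{Ladders and climbers}
A \emph{ladder} is an increasing sequence $(m_i)_{i\in\mathbb Z}$ whose spacings $h_i=m_{i+1}-m_i$ satisfy
\begin{equation}\label{eq:ladder}
 h_i\le h_{i-k}\le(1+k)h_i\qquad(i\in\mathbb Z,\ k\ge0).
\end{equation}
A \emph{climber} stores a rung $i$, a counter $j$, and a price called its \emph{leader}. Initially $i=i_0$, $j=1$, and the leader is the first price visited. To \emph{visit} a price $x$, the climber tests it with parameters $(m_i,h_i,j)$ and proceeds as follows.
\begin{itemize}
\item If the test accepts, $x$ becomes the leader, $i\gets i+1$, $j\gets1$, and $x$ is tested again.
\item If the test rejects, $j\gets j+1$ and the visit ends.
\end{itemize}
Visits end almost surely, because $m_i\to\infty$ and every trial with $m>1+h$ fails.

The starting rung may be random. Writing $z_1$ for the first price visited, we call the start \emph{safe} if $\Pr[i_0=i]\le e^{-2d^2}$ whenever $d\ge0$ and $m_i\ge f(z_1)+dh_{i-1}$.

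\begin{lemma}\label{lem:climber}
Let a climber with a safe start visit fixed prices $z_1,\dots,z_n$, ending on rung $I$ with leader $\hat z$. Let $M=\max_\nu f(z_\nu)$, and define $i^*$ by $m_{i^*}\le M<m_{i^*+1}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[|I-i^*|\ge k]\lesssim(1+k)^{-7}$ for all $k\ge0$;
\item $\E|m_I-M|+\E[M-f(\hat z)]+\E h_I\lesssim h_{i^*}$, and $\E\big[(m_I-f(\hat z))^+/h_I\big]\lesssim1$;
\item the expected number of trials is at most $25\,(n+\E[I-i_0])$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the climber ever stands on rung $i$, with leader $x$, put $Z_i=(m_i-f(x))^+/h_{i-1}$. Otherwise put $Z_i=0$. Rung $i$ is entered either at the start or through an acceptance on rung $i-1$. Safety and Lemma~\ref{lem:test}(b) therefore give
\begin{equation}\label{eq:Z}
 \Pr[Z_i\ge d+1]\le3e^{-2(d-1)^2}\quad(d\ge2),\qquad\text{and hence}\qquad \E Z_i^2\lesssim1 .
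\end{equation}

(a) If $I=i^*+k$ with $k\ge1$, then $Z_{i^*+k}\ge k-1$, since the spacings are nonincreasing. So~\eqref{eq:Z} bounds the upper tail. For the lower tail, \eqref{eq:ladder} gives
\[
 \frac{M-m_{i^*-k}}{h_{i^*-k}}\ge\sum_{l=0}^{k-1}\frac1{1+l}\ge\log(1+k).
\]
Fix a visit to a price of mean $M$. By Lemma~\ref{lem:test}(a), it ends on rung $i^*-k$ with probability at most $2(1+k)^{-8}$. The rung never decreases, so summing these bounds proves (a).

(b) If $|I-i^*|=k$, then $|m_I-M|\le(1+k)^2h_{i^*}$ and $h_I\le(1+k)h_{i^*}$. With (a), this bounds the first and third terms. By Cauchy--Schwarz,
\[
 \E(m_I-f(\hat z))^+\le\sum_ih_{i-1}\sqrt{\Pr[I=i]\,\E Z_i^2}\lesssim h_{i^*}\sum_{k\ge0}(2+k)(1+k)^{-7/2}\lesssim h_{i^*}.
\]
Together with the first term, this bounds the second. In the same way, $\E[(m_I-f(\hat z))^+/h_I]\le2\E Z_I\lesssim1$.

(c) There are $n+I-i_0$ tests. The values of $j$ in the accepting tests sum to at most this number. Now sum Lemma~\ref{lem:test}(c) over the tests, conditioning each on the past.
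\end{proof}

\subsection{The algorithm}\label{sec:Galg}

The procedure $\textsc{Search}(\hat m,g,\eps)$ takes an estimate $\hat m\in[0,1]$ of $f^*$ and accuracies with $\eps\le\min\{g,1\}$. It uses the ladder
\[
 m_0=\hat m,\qquad h_i=\eps\big(1+\eta\,(-i)^+\big),\qquad\text{where }\eta=\eps/g .
\]
This ladder satisfies~\eqref{eq:ladder}. A climber starts on the highest rung with $m_i\le0$, which is a safe start. It visits $z_\nu=1-\nu\eps$ for $\nu=0,\dots,\lceil1/\eps\rceil$. The procedure returns the leader $\hat z$ and a new estimate $\hat m'$, equal to $m_I$ clipped to $[0,1]$.

Let $C_1\ge1$ be the constant of Lemma~\ref{lem:search} below. For an integer $Q\ge1$, set
\begin{equation}\label{eq:schedule}
 \rho=T^{\alpha(Q)},\qquad g_p=2^{Q-p}\rho^{-(1-3^{-p})/2},\qquad\eps_p=\frac{g_p}{2C_1}\qquad(0\le p\le Q).
\end{equation}
The sequence $g_p$ is decreasing, $g_0\ge1>g_Q$, and
\begin{equation}\label{eq:balance}
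 g_{p-1}/g_p^3=2\cdot4^{p-Q}\rho,\qquad Tg_Q=\rho .
\end{equation}

For $B=0$ the bound on $\cG$ is trivial. For $B\ge1$, take $Q=B$ and start with $\hat m=0$. For each $p=1,\dots,Q$ with $g_p<1$, run $\textsc{Search}(\hat m,g_{p-1},\eps_p)$ and update $\hat m$. Then post the last leader until the game ends. This makes at most $B$ markups.

\subsection{The analysis}

Both bounds in the next lemma are affine in the error of the input estimate. This is why controlling that error in expectation is enough.

\begin{lemma}\label{lem:search}
Let $f\in\cG$, fix $\hat m$, and put $\xi=|\hat m-f^*|$. Then $\textsc{Search}(\hat m,g,\eps)$ has expected regret $O((\xi+g)/\eps^3)$. Moreover, for a universal constant $C_1$,
\[
 \E|\hat m'-f^*|+\E\Delta(\hat z)+\E h_I\le C_1\,\eps\,(1+\xi/g).
\]
\end{lemma}
\begin{proof}
For $i=-k<0$ we have $k\eps\le\hat m-m_i\le kh_i$ and $k\le h_i/(\eta\eps)$. Hence $(\hat m-m_i)^+\le gh_i^2/\eps^2$ for every $i$, and
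\begin{equation}\label{eq:rung}
 h_i\le\eps+\eta(\hat m-m_i)^+,\qquad\frac{(f^*-m_i)^+}{h_i^2}\le\frac{\xi+g}{\eps^2}.
\end{equation}
In particular, $h_{i_0}\le2h_{i_0+1}\le4$. Every rung that can be reached thus has $\eps\le h_i\le4$ and $-4\le m_i\le3$. There are $O(1/\eps)$ such rungs, so by Lemma~\ref{lem:climber}(c) the expected number of trials is $O(1/\eps)$.

By Wald's identity, the expected regret of a trial equals the expected sum of $f^*-y$ over its rewards. On rung $i$, the stopping rule bounds this sum by
\[
 (f^*-m_i)^+s(h_i)+h_is(h_i)+3\lesssim(\xi+g)/\eps^2,
\]
where we used~\eqref{eq:rung}. This proves the regret bound.

By~\eqref{eq:lip}, the best grid price has mean $M\ge f^*-\eps$. By~\eqref{eq:rung},
\[
 h_{i^*}\le2h_{i^*+1}\le2\eps+2\eta(\xi+\eps)\le4\eps(1+\xi/g).
\]
The second claim now follows from Lemma~\ref{lem:climber}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub} for $\cG$]
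Let $\xi_p$ be the error of $\hat m$ after step $p$. We claim that $\E\xi_p\le g_p$. This is trivial if $g_p\ge1$. Otherwise, Lemma~\ref{lem:search} and induction give $\E\xi_p\le2C_1\eps_p=g_p$. For the same reason, the last leader has expected gap at most $g_Q$. By~\eqref{eq:balance},
\[
 R(T)\lesssim\sum_{p=1}^Q\frac{g_{p-1}}{g_p^3}+Tg_Q\lesssim\rho=T^{\alpha(B)}.\qedhere
\]
\end{proof}

\section{Upper Bound Analysis for the Unimodal Case}\label{sec:U}

Let $f\in\cU$. We modify the last pass so that it comes to rest near the peak. No markup is then needed to return there.

\subsection{The algorithm}

\paragraph{The brake}
The procedure $\textsc{Brake}(z,\eps,h)$, for $\eps\le h\le4$, moves down from the price $z$. It has levels $k=0,1,\dots$. Level $k$ has step $2^{-k}\eps$ and accuracy $u_k=2^{-k}h$. Its \emph{cells} are the intervals $(x-2^{-k}\eps,x]$ with \emph{top} $x=z-\nu2^{-k}\eps$ for $\nu=0,1,\dots$. A level-$k$ \emph{probe} at $x$ is the average of $s(u_k)$ fresh rewards at $x$.

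Each level holds at most one climber, which uses the ladder $m_i=iu_k$, and a number $A_k\ge0$. Let $\Lambda\ge1$ be a universal constant, fixed in Lemma~\ref{lem:alarm}. The routine $\textsc{Cross}(k,x)$ handles the level-$k$ cell with top $x$.
\begin{enumerate}
\item If level $k$ has no climber, take a probe $\hat\mu_0$ at $x$, create a climber on rung $\lfloor\hat\mu_0/u_k\rfloor$, and set $A_k\gets0$.
\item Let the climber visit $x$. If its rung increases, set $A_k\gets0$.
\item Take a probe $\hat\mu$ at $x$. With $i$ the current rung, set $A_k\gets(A_k+m_i-\Lambda u_k-\hat\mu)^+$.
\item If $A_k=0$, delete the climbers of all levels deeper than $k$. Otherwise the cell is \emph{alarmed}: call $\textsc{Cross}(k+1,x)$ and then $\textsc{Cross}(k+1,x-2^{-k-1}\eps)$.
\end{enumerate}
The brake calls $\textsc{Cross}(0,z),\textsc{Cross}(0,z-\eps),\dots$ in turn. Its prices never increase. A call may fail to return, but each call posts at least one price before it recurses, so the algorithm is well defined. The start in step~1 is safe by Hoeffding's inequality.

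\paragraph{The last pass}
The procedure $\textsc{Settle}(\hat m,g,\eps)$ runs the climber of $\textsc{Search}(\hat m,g,\eps)$, which we call the \emph{outer} climber. It travels between grid prices using a brake. After the outer climber visits $z_\nu$, it does the following.
\begin{enumerate}
\item If the visit raised the outer rung, say to $i$, discard the current brake and create $\textsc{Brake}(z_\nu,\eps,h_i)$. This always happens for $\nu=0$, since $m_{i_0}\le0$.
\item Call $\textsc{Cross}(0,z_\nu)$ of the current brake.
\end{enumerate}
After the last grid price, the current brake runs until the game ends.

The algorithm for $\cU$ uses the schedule~\eqref{eq:schedule} with $Q=B+1$. Steps $1,\dots,Q-1$ are as in Section~\ref{sec:Galg}, and step $Q$ is $\textsc{Settle}(\hat m,g_{Q-1},\eps_Q)$. There are at most $B$ markups.

\subsection{The analysis}

No level of a brake is affected by deeper levels. We may therefore generate the levels one after another, each on the whole half-line and with its own samples. All level-$0$ cells are \emph{active}, and the active cells of level $k+1$ are the halves of the alarmed cells of level $k$. The actual execution is an initial part of the depth-first traversal of the active cells.

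A \emph{run} is a maximal sequence of adjacent active cells of one level. Each run is handled by one fresh climber. Conditionally on the levels before $k$, the runs of level $k$ are fixed, so Lemma~\ref{lem:climber} applies to every finite prefix of a run.

\begin{lemma}\label{lem:alarm}
If $\Lambda$ is a large enough universal constant, then each level-$k$ cell with top at least $x^*$ is active with probability at most $16^{-k}$.
\end{lemma}
\begin{proof}
The ancestors of such a cell also have tops at least $x^*$. It thus suffices to show that, conditionally on the earlier levels, an active level-$k$ cell with top $x\ge x^*$ is alarmed with probability at most $1/16$.

Let $I$ and $\hat z$ be the rung and the leader after the visit to $x$. By Lemma~\ref{lem:climber}(b) and Markov's inequality, $m_I-f(\hat z)\le\Lambda u_k/2$ except with probability $O(1/\Lambda)$. Assume this inequality. The last reset of $A_k$ in step 1 or 2 happened at $\hat z$. Every update since then used $m_I$, at a price whose mean is at least $f(\hat z)$ by unimodality.

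If $A_k>0$, then for some $l\ge1$ the last $l$ of these increments have a positive sum. The last $l$ probes of step~3 then fall short of their means by more than $\Lambda u_k/2$ on average. The probability that this occurs for some $l$ is at most $\sum_{l\ge1}e^{-l\Lambda^2/2}$. For large $\Lambda$ the two error terms sum to at most $1/16$.
\end{proof}

The next two lemmas show that the brake is fast before the peak and loses little after it.

\begin{lemma}\label{lem:fast}
For $x\in[x^*,z]$, the expected number of rounds that $\textsc{Brake}(z,\eps,h)$ spends at prices at least $x$ is
\[
 O\Big(h^{-2}\Big(1+\frac{z-x+f(x)-f(z)}{\eps}\Big)\Big).
\]
\end{lemma}
\begin{proof}
Consider the cells of one level-$k$ run whose tops are at least $x$, and let these tops be $w_1>\dots>w_n$. Their means are nondecreasing. We have $\E m_{i_0}\ge f(w_1)-u_k$, and $\E m_I\le f(w_n)+O(u_k)$ by Lemma~\ref{lem:climber}(b). By Lemma~\ref{lem:climber}(c), the expected number of trials and probes in these cells is $O(n+(f(w_n)-f(w_1))/u_k)$. Each takes $O(4^kh^{-2})$ rounds.

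Give each level-$k$ cell with top at least $x$ the weight $1+d/u_k$. Here $d\ge0$ is the increase of $f$ from the top of the previous cell to its own top, and $d=0$ for the first cell. The bound above is at most a constant times the total weight of the run's cells. The weights are deterministic, and their sum over all these level-$k$ cells is at most
\[
 1+2^k\,\frac{z-x+f(x)-f(z)}{\eps}.
\]
Apply Lemma~\ref{lem:alarm} and sum over $k$, using $\sum_k16^{-k}4^k2^k=2$.
\end{proof}

\begin{lemma}\label{lem:halt}
There is a random variable $W\ge0$ with $\E W\lesssim h$ such that every price $x<x^*$ posted by $\textsc{Brake}(z,\eps,h)$ has $f(x)\ge f(z)-W$.
\end{lemma}
\begin{proof}
Each level has at most one infinite run. If level $k$ has none, put $Y_k=0$. Otherwise let $w_1>w_2>\cdots$ be the tops in that run. Let $M_k=\max_\nu f(w_\nu)$, and let $\nu^*$ be the first index attaining it. The means are nonincreasing from $\nu^*$ on. For an integer $y\ge1$, let $E_y$ be the event that every cell $\nu>\nu^*$ with $f(w_\nu)<M_k-yu_k$ is alarmed. These events increase with $y$. Let $Y_k$ be the least $y$ for which $E_y$ holds.

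\emph{Step 1: $\E Y_k\lesssim1$.} Condition on the earlier levels and fix $y\ge4\Lambda$. Let $\nu_1$ be the first cell in the definition of $E_y$. If there is no such cell, $E_y$ holds. Otherwise we use three facts.
\begin{itemize}
\item By Lemma~\ref{lem:climber}(a), after visit $\nu^*$ the climber's threshold is at least $M_k-yu_k/2$, except with probability $O(y^{-7})$.
\item In that case, all prices from $\nu_1$ on have means at least $yu_k/2$ below the current threshold. By Lemma~\ref{lem:test}(b), none of them is accepted, except with probability $2e^{-2(y/2-1)^2}$.
\item If none is accepted, step~2 never resets $A_k$ from $\nu_1$ on. Each increment is then at least $yu_k/4-(\hat\mu-f(w_\nu))$. All partial sums of these lower bounds are positive, except with probability $\sum_{l\ge1}e^{-ly^2/8}$.
\end{itemize}
Outside the three exceptions, $A_k$ stays positive from $\nu_1$ on. Hence $\Pr[Y_k>y]\lesssim y^{-7}$, which proves Step~1.

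\emph{Step 2: the price cannot fall far.} Put $W=\sum_{k\ge0}(Y_k+2)u_k$, so that $\E W\lesssim h$. Suppose that $\bar x<x^*$ and $f(\bar x)<f(z)-W$. Then $f<f(z)-W$ at all prices below $\bar x$ as well. We show by induction that each level $k$ has an infinite run containing a top of mean at least
\[
 F_k=f(z)-\sum_{l<k}(Y_l+2)u_l .
\]
For $k=0$, take the top $z$.

Assume the claim for $k$, so that $M_k\ge F_k$. Since $M_k-Y_ku_k\ge f(z)-W$, there is a first $\nu>\nu^*$ with $f(w_\nu)<M_k-Y_ku_k$. All cells from $\nu$ on are alarmed, so level $k+1$ has an infinite run containing the top $w_\nu$. By~\eqref{eq:lip} and $\eps\le h$,
\[
 f(w_\nu)\ge f(w_{\nu-1})-u_k\ge M_k-(Y_k+1)u_k\ge F_{k+1}.
\]
This completes the induction.

Since $F_k\ge f(z)-W$, every level has an active cell with top above $\bar x$. All of these infinitely many cells precede the price $\bar x$ in the execution, and each takes at least one round. Hence $\bar x$ is never posted.
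\end{proof}

\begin{lemma}\label{lem:settle}
Fix $\hat m$ and put $\xi=|\hat m-f^*|$. Over at most $T$ rounds, $\textsc{Settle}(\hat m,g,\eps)$ has expected regret
\[
 O\Big(\frac{\xi+g}{\eps^3}+T\eps\,(1+\xi/g)\Big).
\]
\end{lemma}
\begin{proof}
The brakes do not affect the outer climber, so we generate its whole trajectory first. Its own regret is bounded in Lemma~\ref{lem:search}. Let $I_\nu$ and $\hat z_\nu$ be its rung and leader after it visits $z_\nu$, and let $I$ and $\hat z$ be their final values. The cell with top $z_\nu$ is crossed by $\textsc{Brake}(\hat z_\nu,\eps,h_{I_\nu})$.

\emph{Prices at least $x^*$.} For $z_\nu\ge x^*$, put
\[
 \omega_\nu=1+\frac{f(\max\{z_\nu-\eps,x^*\})-f(z_\nu)}{\eps}\ge1 .
\]
These weights are deterministic and sum to $O(1/\eps)$. The prices at least $x^*$ that a brake posts have gaps no larger than the gap of its starting price. Apply Lemma~\ref{lem:fast} to each brake, conditionally on the outer trajectory. The expected regret of the brakes at these prices is then at most a constant times
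\[
 \sum_\nu\omega_\nu\,\E\Big[\frac{\Delta(\hat z_\nu)}{h_{I_\nu}^2}\Big]
 \le\sum_\nu\omega_\nu\Big(\frac{\xi+g}{\eps^2}+\frac1\eps\,\E\Big[\frac{(m_{I_\nu}-f(\hat z_\nu))^+}{h_{I_\nu}}\Big]\Big)\lesssim\frac{\xi+g}{\eps^3}.
\]
The first inequality uses~\eqref{eq:rung}, and the second uses Lemma~\ref{lem:climber}(b) and $\eps\le g$.

\emph{Prices below $x^*$.} Prices in $[\hat z,x^*)$ have gap at most $\Delta(\hat z)$. Among the brakes, only the last one, $\textsc{Brake}(\hat z,\eps,h_I)$, posts prices below $\hat z$. By Lemma~\ref{lem:halt}, its prices below $x^*$ have gap at most $\Delta(\hat z)+W$, with $\E W\lesssim\E h_I$. By Lemma~\ref{lem:search}, these rounds cost $O(T\eps(1+\xi/g))$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub} for $\cU$]
As in the proof for $\cG$, the first $Q-1$ steps cost $O(\rho)$ and leave an estimate with $\E\xi\le g_{Q-1}$. By Lemma~\ref{lem:settle} and~\eqref{eq:balance}, the last step costs $O(g_{Q-1}/g_Q^3+Tg_Q)=O(\rho)$. Here $\rho=T^{\alpha(B+1)}$.
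\end{proof}

\section{Informal Account of the Lower Bounds}\label{sec:informal}

Suppose that an algorithm has regret at most $R$ on every instance.

\subsection{One pass}
Take a flat revenue curve with one tall bump at a low price. The higher prices have constant gap, so they are posted $O(R)$ times in total. Divide them into windows of width $\eps_1$. Some window receives $O(R\eps_1)$ samples, which is less than $\eps_1^{-2}$ if $\eps_1\ll R^{-1/3}$. Now remove the tall bump and put a bump of height $\eps_1$ in this window. The first pass cannot notice the removal until it has left the window, and it takes too few samples there to notice the new bump. With no markup, the regret on the new instance is about $T\eps_1$. This forces $R\gtrsim T^{3/4}$.

\subsection{Several passes}
Take the new instance as the reference. The prices above its bump have gap $\eps_1$, so they are posted at most $R/\eps_1$ times. Move the bump to a rarely sampled window among them, and reduce its width and height to $\eps_2\approx(\eps_1/R)^{1/3}$. The first pass saw too little of either window to notice the change. The second pass crosses the new window before it reaches the old one, so it misses the new bump too. Repeating this $P$ times and solving $R=T\eps_P$ gives the exponent $\alpha(P)$.

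A concave curve has no room for bumps. Instead we cut off its top, which moves the peak to a higher price. The cut must stay inside the previous window, so there are only about $\eps_{p-1}/\eps_p$ places for the new peak. The recursion becomes $\eps_p^3=\eps_{p-1}^2/R$, which gives $\beta(P)$.

\section{Lower Bound Analysis}\label{sec:lb}

Let $P=B+1$ and $\delta_p=2^{p-P-3}$. For an interval $W$, let $N_p(W)$ be the number of rounds in passes $1,\dots,p$ whose price lies in $W$.

\subsection{Analysis for each pass}

A \emph{hard tree} is a rooted tree with all leaves at depth $P$. Each node $v$ carries a demand curve $D_v$ and an interval $W_v$, its \emph{window}. There are positive parameters $k_p,\gamma_p,n_p$ such that the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item A node $v$ at depth $p<P$ has $n_{p+1}$ children. Their windows are disjoint, and under $D_v$ all prices in these windows have gap at least $\gamma_p$.
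\item For each child $c$ of such a node, $\kl(D_v(x),D_c(x))$ is at most $\delta_{p+1}^2/k_{p+1}$ on $W_c$. It is at most $\delta_p^2/k_p$ on the part of $W_v$ below $W_c$, and it is zero elsewhere.
\item We have $k_P\le T/2$. At a leaf $v$, all prices outside $W_v$ have gap at least $\gamma_P$ under $D_v$.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Suppose that on each instance of a hard tree an algorithm makes at most $B$ markups with probability at least $3/4$. Then on one of these instances its regret is at least
\[
 r=\min\Big\{\frac{\gamma_PT}{8},\ \min_{0\le p<P}\delta_{p+1}k_{p+1}n_{p+1}\gamma_p\Big\}.
\]
\end{lemma}
\begin{proof}
Assume that the regret is less than $r$ at every node, and write $\Pr_v$ for probability under $D_v$. We find, for each $p\le P$, a node $v$ at depth $p$ with
\begin{equation}\label{eq:ind}
 \Pr\nolimits_v[N_p(W_v)>k_p]\le4\delta_p .
\end{equation}
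The root satisfies this because $N_0=0$.

Let $v$ satisfy~\eqref{eq:ind} with $p<P$. By (T1), some child $c$ has a window in which the expected total number of rounds under $D_v$ is at most $r/(n_{p+1}\gamma_p)\le\delta_{p+1}k_{p+1}$. By Markov's inequality, the event
\[
 F=\{N_p(W_v)>k_p\}\cup\{N_{p+1}(W_c)>k_{p+1}\}
\]
has $\Pr_v[F]\le4\delta_p+\delta_{p+1}=3\delta_{p+1}$.

Let $\tau$ be the first round in which the chosen price does one of the following, with $\tau=T+1$ if there is no such round:
\begin{enumerate}[label=(\roman*)]
\item it makes one of the two counts in $F$ exceed its limit;
\item it belongs to pass $p+1$ and lies below $W_c$;
\item it begins pass $p+2$.
\end{enumerate}
Stop the transcript after this price is chosen and before its reward is seen. In case (iii) both counts are final. They are also final in case (ii), since prices do not increase within a pass. Hence $F$ is determined by the stopped transcript.

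Before round $\tau$, at most $k_{p+1}$ prices lie in $W_c$. The prices below $W_c$ all belong to passes $1,\dots,p$, so at most $k_p$ of them lie in $W_v$. By (T2) and the chain rule, the divergence between the laws of the stopped transcript under $D_v$ and $D_c$ is at most $\delta_p^2+\delta_{p+1}^2\le2\delta_{p+1}^2$. Pinsker's inequality gives $\Pr_c[F]\le4\delta_{p+1}$. Thus $c$ satisfies~\eqref{eq:ind}.

At the resulting leaf $v$, we have $N_P(W_v)\le T/2$ with probability at least $1-4\delta_P=1/2$. With probability at least $1/4$, this holds and there are also at most $P$ passes. By (T3), the regret is at least $\gamma_PT/8\ge r$, a contradiction.
\end{proof}

\subsection{Regret lower bound for the half-concave class}

Let $\rho=T^{\beta(P)}$ and $\theta=\rho^{(2/3)^P}=\rho^2/T$. We start from
\[
 D_\circ(x)=\min\{1-x/2,\ 2-2x\},
\]
whose revenue curve has its peak at $2/3$. To \emph{cut} a demand curve at a point $z$ above its current peak, with slope $\sigma\in[1/2,3/4]$, we take its minimum with the line
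\[
 \ell_{z,\sigma}(x)=2-2z+\sigma(z-x).
\]
Note that $1-x/2=\ell_{2/3,1/2}(x)$.

All our cuts change the curve only inside $K=[0.66,0.67]$. Every resulting demand $D$ is concave and decreases from $1$ to $0$. Its hazard rate $-D'/D$ is therefore nondecreasing, and $xD(x)$ is concave and $2$-Lipschitz. If $z$ is the last cut point, or $z=2/3$ for $D_\circ$, then the revenue has slope $2-4x\le-2/3$ above $z$, and slope at least $0.66-0.67\cdot\frac34>\frac17$ below $z$. Hence
\begin{equation}\label{eq:sharp}
 \Delta(x)\ge|x-z|/7 .
\end{equation}
On $K$ all demands lie in $[0.66,0.67]$, where $\kl(a,b)\le5(a-b)^2$.

\paragraph{The case $\theta<2^{33}$}
Here $\rho\lesssim\sqrt T$. Let $w=10^{-3}/\sqrt T$, and cut $D_\circ$ at $2/3+w$ with slope $3/4$. The two curves differ only on $[2/3-5w,2/3+w]\subset K$, and by at most $2w$. For any algorithm, the two laws of the transcript have divergence at most $20w^2T$, so their total variation distance is below $1/2$. By~\eqref{eq:sharp}, each price has gap at least $w/14$ in one of the two instances. The two regrets therefore sum to at least $Tw/28\gtrsim\sqrt T$. This argument is valid for all $T$ and $B$.

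\paragraph{The case $\theta\ge2^{33}$}
For $0\le p\le P$, put
\[
 \lambda_p=\tfrac1{10}\,2^{5(p-P)}\rho^{-1+(2/3)^p},\qquad w_p=2^{p-P-5}\lambda_p,\qquad\sigma_p=\tfrac12+(2^p-1)2^{-P-2}.
\]
A node at depth $p$ with peak $z$ has the window $[z+2w_p-\lambda_p,\ z+2w_p)$. The root has demand $D_\circ$ and peak $2/3$, and its window lies in $K$.

The children of a node at depth $p$ with peak $z$ have $n_{p+1}=\lfloor w_p/\lambda_{p+1}\rfloor$ disjoint windows of length $\lambda_{p+1}$ inside $[z+w_p,z+2w_p)$. A child's window determines its peak $z'$. Its demand is the parent's demand cut at $z'$ with slope $\sigma_{p+1}$. Since $(3/2)^{P-p}\ge P-p\ge1$,
\[
 w_p/\lambda_{p+1}=2^{p-P-10}\,\theta^{(3/2)^{P-p}/3}\ge1 ,
\]
so $n_{p+1}\ge w_p/(2\lambda_{p+1})$.

We check where the cut takes effect. The parent's demand is at most $\ell_{z,\sigma_p}$. The difference $\ell_{z',\sigma_{p+1}}-\ell_{z,\sigma_p}$ is at least $-4w_p$ at $z$, and grows at rate $2^{p-P-2}$ as the price decreases. It is therefore nonnegative below $z-\lambda_p/2$. Above $z'$, the new line is at least $2-2x$. So the two demands differ only on $(z-\lambda_p/2,z')$, which lies in the parent's window. There they differ by at most $2(z'-x)$. This is at most $2\lambda_p$ throughout, and at most $2\lambda_{p+1}$ on the child's window.

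Thus (T2) holds with $k_p=\delta_p^2/(20\lambda_p^2)$. We have $k_P=5T/(64\theta)\le T/2$. By~\eqref{eq:sharp}, (T1) and (T3) hold with $\gamma_p=w_p/7$. Finally, $\gamma_PT\gtrsim T\theta/\rho=\rho$, and
\[
 \delta_{p+1}k_{p+1}n_{p+1}\gamma_p\gtrsim\frac{\delta_{p+1}^3w_p^2}{\lambda_{p+1}^3}\gtrsim2^{5(p-P)}\frac{\lambda_p^2}{\lambda_{p+1}^3}\gtrsim\rho .
\]
Lemma~\ref{lem:tree} now proves Theorem~\ref{thm:lb} for $\cH$.

\subsection{Regret lower bounds for the unimodal and general classes}

Let $f_\circ(x)=\min\{x,1/4\}$. The \emph{tent} over an interval of length $\lambda$ vanishes outside the interval, has slopes $\pm1/4$ inside it, and has height $\lambda/8$. Let $f$ be $f_\circ$ plus tents over disjoint subintervals of $[1/2,1]$, each of length at most $1/8$. Then $f$ is $1$-Lipschitz. On $[1/2,1]$ we have $xf'(x)\le1/4\le f(x)$, so $D(x)=f(x)/x$ is nonincreasing and is a demand curve. Its values on $[1/2,1]$ lie in $[1/4,3/4]$. Adding or removing a tent of length $\lambda$ changes $D$ by at most $\lambda/4$, which gives divergence at most $\lambda^2$.

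For $T<8$ the bounds follow from the first round alone, using two instances with single disjoint tents of length $1/8$. So assume $T\ge8$.

Take $Q=B+1$ for $\cU$ and $Q=B$ for $\cG$. Put $\rho=T^{\alpha(Q)}$ and
\[
 \lambda_p=\tfrac18\,4^{p-Q}\rho^{-(1-3^{-p})/2}\qquad(0\le p\le Q),
\]
so that $T\lambda_Q=\rho/8$. Place disjoint intervals $J_0,\dots,J_Q$ in $[1/2,3/4]$, in increasing order, with $|J_p|=2^{p-Q-3}\ge\lambda_p$. Inside $J_p$, fix $n_p=\lfloor|J_p|/\lambda_p\rfloor$ disjoint windows of length $\lambda_p$.

The root gets one of the windows in $J_0$. Each node at depth $p<Q$ has one child for each window in $J_{p+1}$. The revenue curve of a node is $f_\circ$ plus the tent over its own window. For $p<Q$, conditions (T1) and (T2) hold with $\gamma_p=\lambda_p/8$ and $k_p=\delta_p^2/\lambda_p^2$, where the formula for $k_p$ is also used for $p=Q$. Since $\delta_p\ge2^{p-Q-4}$,
\begin{equation}\label{eq:levels}
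 \delta_{p+1}k_{p+1}n_{p+1}\gamma_p\gtrsim\frac{\delta_{p+1}^3|J_{p+1}|\lambda_p}{\lambda_{p+1}^3}\gtrsim2^{4(p-Q)}\,4^{2(Q-p)}\rho=\rho\qquad(p<Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb} for $\cU$]
Here $Q=P$, and all curves in the tree are unimodal. Condition (T3) holds with $\gamma_P=\lambda_Q/8$, because $k_P=\rho^{1-3^{-Q}}\le T^{2/3}\le T/2$. We have $\gamma_PT=\rho/64$. Lemma~\ref{lem:tree} and~\eqref{eq:levels} give regret $\Omega(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb} for $\cG$]
Here $Q=P-1$, so the tree needs one more level. Add the tent over $W^\circ=[7/8,\ 7/8+\lambda_Q/2)$ to every curve. This preserves (T1) and (T2) for $p<Q$.

Give each node at depth $Q$ a single child, with window $W^\circ$ and revenue curve $f_\circ$ plus the tent over $W^\circ$. The tent over $W^\circ$ is half as high as the parent's own tent. So (T1) and the gap condition in (T3) hold with $\gamma_Q=\gamma_P=\lambda_Q/16$ and $n_P=1$. Parent and child differ only on the parent's window, which lies below $W^\circ$. Hence (T2) holds with $k_P=T/2$.

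Both $\delta_Pk_Pn_P\gamma_Q$ and $\gamma_PT$ are $\Omega(\rho)$. Lemma~\ref{lem:tree} and~\eqref{eq:levels} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:penalty}]
The upper bound follows from Theorem~\ref{thm:ub}. Suppose that an algorithm has total expected cost at most $r$ on all of $\cU$, and let $B=\lfloor4r/\kappa\rfloor$. By Markov's inequality, it makes at most $B$ markups with probability at least $3/4$. Theorem~\ref{thm:lb} gives $r\gtrsim T^{\alpha(B+1)}$, and $r\ge\kappa B/4$ by the choice of $B$. For $\kappa=T^{2/3}$, the minimum is $T^{2/3}\min_B\big(B+T^{\Theta(3^{-B})}\big)=\Theta(T^{2/3}\log\log T)$.
\end{proof}

\end{document}
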